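# Wide One-Hidden-Layer Sigmoidal Networks Have Interpolation Dimension Equal to the Number of Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns networks with $m$ inputs and one hidden layer of $k$ standard sigmoids, which have $r=(m+2)k+1$ weights. Macintyre and Sontag proved that their interpolation dimension is at most $r$. They left its value open even for $m=1$, where it lies between $2k-1$ and $3k+1$. We show that it equals $r$ when $m\ge2$ and $k\ge3m+20$, and when $m=1$ and $k$ is sufficiently large. In these ranges there is an open set of $r$-point samples on which every real labeling is interpolated exactly. In the same ranges, the least size at which almost every sample identifies all behaviors is exactly $2r-1$. The proofs use a second-order covering lemma and Ax's functional version of Schanuel's conjecture.

## 1 Introduction

A parameter count suggests that a network with $r$ weights can fit arbitrary real labels at $r$ points and no more. Macintyre and Sontag [7] justified the second half of this statement for the standard sigmoid. The first half is a different matter, and they gave architectures for which it fails badly. For one input and one hidden layer of $k$ units, Sontag [9] had obtained $2k-1$ points, against $r=3k+1$. Remark 3.3 of [7] records the exact value as open.

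For $m$ inputs, Madden and Thrampoulidis [8] obtained about $mk/2$ points, on generic samples. We know of no published lower bound that reaches $r$. Fukumizu's independence theorem [5] implies that, on suitable $r$-point samples, the realizable labelings have nonempty interior. Over the reals this is far from saying that they are dense. The same gap separates the smallest and largest typical ranks of a real variety [2, 3].

The usual way of realizing all labelings is to find weights at which the network vanishes on the sample and has a surjective Jacobian. Small labelings can then be realized, and the rest follow by scaling. Subtracting two copies of a network produces such weights, at the price of a factor of two [3, 4, 8]. No argument of this type can handle $r$ points: at a zero, rescaling the output layer gives a vector in the kernel of the Jacobian.

We show that $r$ is nevertheless attained once the hidden layer is wide enough. In place of a regular zero we use a degenerate one whose second-order terms all have the same sign. A helpful picture is that of two arcs in space that touch and bend away from each other. Pushing them slightly through each other makes a clasp, and a clasp shows a crossing from every viewpoint. Lemma 4.1 is a version of this fact for $k$ pieces in any dimension. The remaining work is to build such a zero from sigmoids. The outside tools are a theorem of Ax [1] and, for one input, the segment envelopes of Wiernik and Sharir [11].

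We emphasize two limits. We obtain an open set of samples, as suffices for the dimension of [7], and make no claim about all samples of size $r$. Also, the width threshold for one input comes from the inverse Ackermann function, and we do not compute it. Section 6 shows that at most four points are lost below that threshold.

## 2 One-Hidden-Layer Networks

Let $\sigma(t)=1/(1+e^{-t})$. For $x\in\mathbb R^m$ put $\hat x=(x,1)$. A *unit* is a function $\sigma_i(x)=\sigma(\theta_i\cdot\hat x)$ with $\theta_i\in\mathbb R^{m+1}$. Its *slope* $b_i$ is the first coordinate of $\theta_i$. We write $\sigma_i'$ and $\sigma_i''$ for $\sigma'(\theta_i\cdot\hat x)$ and $\sigma''(\theta_i\cdot\hat x)$. The *tangent functions* of the unit are $\sigma_i$ and the $m+1$ components of $\hat x\sigma_i'$.

**Definition 2.1** The architecture $\mathcal A_{m,k}$ computes the functions $a_0+\sum_{i=1}^ka_i\sigma_i$. Its weights are the $a_i$ and $\theta_i$, so their number is $r=(m+2)k+1$. □

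For a finite set $X$ and $\mu\in\mathbb R^X$ we write $\mu(g)=\sum_{x\in X}\mu_xg(x)$, entrywise if $g$ is vector- or matrix-valued. A zero of a function of $x$ is *regular* if the gradient there is nonzero.

## 3 Statements of Main Results

### 3.1 Interpolation Dimension

As in [7], $\mathrm{ID}(\mathcal A)$ is the supremum of the sizes of the finite sets $X$ on which the functions computed by $\mathcal A$ are dense in some neighborhood of $0\in\mathbb R^X$. Theorem 3 of [7] gives $\mathrm{ID}(\mathcal A_{m,k})\le r$.

**Theorem 1** *There is an absolute constant $k_0$ for which the following holds. Assume that $m\ge2$ and $k\ge3m+20$, or that $m=1$ and $k\ge k_0$. Then there is a nonempty open set of $r$-tuples of points of $\mathbb R^m$ on each of which $\mathcal A_{m,k}$ realizes every real labeling exactly. Consequently*
$$\mathrm{ID}(\mathcal A_{m,k})=(m+2)k+1 .$$

In particular, the answer to the question in [7] is $3k+1$ for all large $k$.

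### 3.2 Identification Sets

A *universal identification set* is a set of inputs on which no two distinct functions of the class agree. Theorem 4 of [7] states that, for an analytic architecture with $r$ weights, almost every set of $2r+1$ inputs is of this kind. It also states that almost every set of $r+1$ inputs distinguishes one given function from all the others. The bound $2r+1$ is sharp for general analytic families [10], and it appears in recent work on tanh networks [6]. For our architectures it can be lowered by exactly two.

**Theorem 2** *Under the assumptions of Theorem 1, the least $s$ such that almost every $s$-tuple of inputs is a universal identification set for $\mathcal A_{m,k}$ is $2r-1$.*

## 4 Some Preliminary Facts

Throughout, $N=(m+2)k=r-1$.

### 4.1 A Covering Lemma

**Lemma 4.1** Let $B\subset\mathbb R^{m+1}$ be a closed ball centered at $0$, let $v_1,\dots,v_k:B\to\mathbb R^N$ be smooth, and let $\mu\ne0$. Assume that:

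1. $\sum_iv_i(0)=0$;
2. the vectors $v_i(0)$ and the columns of the $Dv_i(0)$ together span $\mu^\perp$;
3. each $\mu\cdot v_i$ has positive definite Hessian at $0$.

Then for each $\kappa>0$ there is a $\delta_0>0$ with the following property. If $0<\delta\le\delta_0$ and smooth maps $\tilde v_i$ satisfy
$$\|\tilde v_i-v_i\|_{C^1}\le\delta,\qquad \mu\cdot\sum_i\tilde v_i(0)\le-\kappa\delta,\tag{1}$$
then every $y\in\mathbb R^N$ equals $\sum_ia_i\tilde v_i(\xi_i)$ for some $a_i\in\mathbb R$ and $\xi_i\in B$.

*Proof.* Take $|\mu|=1$. Positive constants $c,C$ depend only on the $v_i$. We choose first a large $K\ge8k$, then a small $\rho>0$, and then a small $\delta_0\le\rho^4$. None of these depends on $y$.

*Reduction to one equation.* Put $R_i(\xi)=\tilde v_i(\xi)-v_i(0)-Dv_i(0)\xi$ and $G_i=\mu\cdot R_i=\mu\cdot\tilde v_i$. For $|\xi|\le2\rho$,
$$|R_i|\le C|\xi|^2+\delta,\qquad|DR_i|\le C|\xi|+\delta,\qquad G_i\ge c|\xi|^2-\delta.\tag{2}$$
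Fix a smooth cutoff $\chi$ equal to $1$ on the unit ball and to $0$ outside the ball of radius $2$. For $a\in\mathbb R$ and $\nu\in\mathbb R^{m+1}$ let
$$Q_i(a,\nu)=a\,\chi\big(\nu/(\rho a)\big)\,R_i(\nu/a),\qquad Q_i(0,\nu)=0 .$$
This map commutes with multiplication by all real scalars. By (2), it is $C\rho^2$-Lipschitz in $a$ and $C\rho$-Lipschitz in $\nu$.

For $p=(a_i,\nu_i)_{i\le k}\in\mathbb R^N$ put
$$Lp=\sum_i\big(a_iv_i(0)+Dv_i(0)\nu_i\big),\qquad Q(p)=\sum_iQ_i(a_i,\nu_i).$$
Call $p$ *admissible* if $|\nu_i|\le\rho|a_i|$ for all $i$. In that case $Lp+Q(p)=\sum a_i\tilde v_i(\xi_i)$, where $\xi_i=\nu_i/a_i$, or $\xi_i=0$ if $a_i=0$. So we seek an admissible solution of $Lp+Q(p)=y$.

The map $L$ has image $\mu^\perp$. Its kernel is spanned by the point $o$ with all $a_i=1$ and all $\nu_i=0$. Let $\pi$ be the orthogonal projection onto $\mu^\perp$. By the contraction principle, for each real $s$ there is a unique $w=w(s,y)\in o^\perp$ with
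$$Lw=\pi\big(y-Q(so+w)\big).$$
It is $C\rho^2$-Lipschitz in $s$, Lipschitz in $y$, and homogeneous in $(s,y)$. Put $p(s)=so+w(s,y)$ and $\varphi(s)=\mu\cdot Q(p(s))$. It remains to find $s$ with $p(s)$ admissible and $\varphi(s)=\mu\cdot y$.

*Behavior at infinity.* As $|s|\to\infty$, we have $\varphi(s)/s\to\mu\cdot Q(o+w_*)$, where $w_*=w(1,0)$. Here $|w_*|\le C|Q(o)|\le C\delta$. By (2), $Q(o+w_*)=Q(o)+O(\delta^2)$. The limit is therefore at most $-\kappa\delta+C\delta^2<0$. Thus $\varphi(s)\to\mp\infty$ as $s\to\pm\infty$.

*The gaps.* The coordinate $a_i(s)$ of $p(s)$ has a unique zero $s_i$, and $a_i(s)/(s-s_i)\in[1/2,2]$. Put $h_i=|\nu_i(s_i)|$. For $s\ne s_i$,
$$\frac{h_i}{2|s-s_i|}-\eta\ \le\ |\xi_i(s)|\ \le\ \frac{2h_i}{|s-s_i|}+\eta,\tag{3}$$
where $\eta=C\rho^2\ge\rho^2$. We take $\rho$ so small that $\eta\le\rho K^{-k-1}$.

Let $U(\tau)$ be the union of the open intervals $|s-s_i|<h_i/\tau$. It has at most $k$ components. When $\tau$ decreases, each new component contains an old one. Hence, for some $\tau=\rho K^{-j}$ with $1\le j\le k$, each component of $U(\tau/K)$ contains exactly one component of $U=U(\tau)$. Note that $\eta\le\tau/K$ and $\delta\le(\tau/K)^2$. For $s\notin U$ we have $|\nu_i|\le3\tau|a_i|$ for all $i$, so $p(s)$ is admissible.

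We claim that $\varphi(s_+)>\varphi(s_-)$ for each component $(s_-,s_+)$ of $U$. Let $\ell=s_+-s_-$. Call $i$ *inner* if $h_i>0$ and $s_i\in(s_-,s_+)$.

If $i$ is not inner, the choice of $\tau$ and (3) give $|\xi_i|\le3\tau/K$ on $[s_-,s_+]$. The Lipschitz function $a_iG_i(\xi_i)$ has derivative
$$(G_i-DG_i\,\xi_i)\,a_i'+DG_i\,\nu_i'$$
almost everywhere. So it changes by at most $C(\tau/K)^2\ell$ across the component.

If $i$ is inner, then $-2\ell\le a_i(s_-)<0<a_i(s_+)\le2\ell$. By (2), the increment of $a_iG_i(\xi_i)$ is at least
$$c\,a_i(s_+)|\xi_i(s_+)|^2-4\delta\ell .$$
The inner intervals cover the component, so some inner $i$ has $h_i/\tau\ge\ell/(2k)$. For this $i$ we have $a_i(s_+)\ge\ell/(4k)$ and, by (3), $|\xi_i(s_+)|\ge\tau/(8k)$. Altogether,
$$\varphi(s_+)-\varphi(s_-)\ \ge\ \tau^2\ell\Big(\frac{c}{256k^3}-\frac{C}{K^2}\Big)>0$$
for large $K$, as claimed.

The complement of $U$ consists of finitely many closed intervals. On it, $\varphi$ passes from $+\infty$ to $-\infty$, is continuous on each interval, and jumps only upward between them. It therefore takes the value $\mu\cdot y$. ∎

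### 4.2 Algebraic Independence

**Fact 4.2** (Ax [1]) Let $u_1,\dots,u_p$ be real analytic functions on an interval, linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb R(u_1,\dots,u_p,e^{u_1},\dots,e^{u_p})$ has transcendence degree at least $p+1$ over $\mathbb R$.

Given units $\sigma_1,\dots,\sigma_n$, let $\mathcal T$ be the list of all their tangent functions *except $\sigma_1$*. Let $\mathcal V$ consist of $\mathcal T$ and the products of each $\sigma_i''$ with each monomial in $x$ of degree at most $2$. Thus
$$|\mathcal T|=(m+2)n-1,\qquad|\mathcal V|=\tfrac12n(m+2)(m+3)-1 .$$
Since $\sigma'=\sigma(1-\sigma)$ and $\sigma''=\sigma(1-\sigma)(1-2\sigma)$, we may view the members of $\mathcal V$ as polynomials in $x$ and in indeterminates $s_i$ standing for the $\sigma_i$.

**Lemma 4.3** Let $a_1,\dots,a_n$ lie in a field $\mathbb K\supseteq\mathbb R$, with $a_1a_2a_3\ne0$. After the substitution $s_1=-\sum_{i\ge2}a_is_i/a_1$, the list $\mathcal V$ is linearly independent in $\mathbb K[x,s_2,\dots,s_n]$.

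*Proof.* A linear combination has the form $\sum_ig_i(x,s_i)$, with $g_i$ divisible by $s_i$. Suppose that it vanishes after the substitution. Applying $\partial^2/\partial s_2\partial s_3$ shows that $g_1$ has degree at most $1$ in $s_1$. But $g_1$ is divisible by $s_1(1-s_1)$, so $g_1=0$. Setting all but one of $s_2,\dots,s_n$ to zero now gives $g_i=0$ for every $i$. Since $\sigma,\sigma',\sigma''$ have degrees $1,2,3$ in $\sigma$, all coefficients vanish. ∎

### 4.3 Sums with Many Zeros

Let $\alpha$ be the inverse Ackermann function. All we use about it is that $\alpha(d)\to\infty$.

**Fact 4.4** (Wiernik and Sharir [11]) There are families of $d$ nonvertical, nonoverlapping segments in the plane whose upper envelope has $\Omega(d\alpha(d))$ pieces.

**Lemma 4.5** For $m=1$, there is a linear combination $H$ of $2d$ units, with positive slopes and nonzero coefficients, that has $\Omega(d\alpha(d))$ sign changes.

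*Proof.* Let the $i$th segment be the graph of $\beta_ix+\gamma_i$ over $[p_i,p_i']$. Under each piece of the envelope choose a test point, different from all $p_i,p_i'$, where the top segment is unique. Consecutive test points have different top segments. By averaging, we can give the segments signs $e_i=\pm1$ so that the top sign changes for at least half of the consecutive pairs. Fix $T$ so large that
$$\sum_ie_i\,e^{T(\beta_ix+\gamma_i)}\mathbf 1_{[p_i,p_i']}(x)\tag{4}$$
has the sign of the top segment at each test point. With $w=M+T\beta_i$,
$$e^{wp_i'}\sigma(w(x-p_i'))-e^{wp_i}\sigma(w(x-p_i))=e^{wx}\big[\sigma(w(p_i'-x))-\sigma(w(p_i-x))\big].$$
Multiply by $e_ie^{T\gamma_i}$ and sum over $i$ to get $H$. As $M\to\infty$, $e^{-Mx}H$ tends to (4) at the test points. ∎

## 5 Proofs

Theorem 1 follows from Propositions 5.2 and 5.4, together with the constructions of Sections 5.3 and 5.4.

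### 5.1 Clasps

**Definition 5.1** A *clasp* consists of a function $f=\sum_{i=1}^ka_i\sigma_i$ with positive slopes, a set $X$ of $N$ points, and a nonzero $\mu\in\mathbb R^X$, such that:

- **(C1)** every point of $X$ is a regular zero of $f$;
- **(C2)** the tangent functions of the $k$ units, restricted to $X$, span $\mu^\perp$;
- **(C3)** each matrix $a_i\,\mu(\hat x\hat x^{T}\sigma_i'')$ is positive definite. □

**Proposition 5.2** If a clasp exists, the conclusion of Theorem 1 holds.

*Proof.* The maps $v_i(\xi)=a_i\big(\sigma((\theta_i+\xi)\cdot\hat x)\big)_{x\in X}$ satisfy the hypotheses of Lemma 4.1. We take $B$ small enough that all slopes stay positive.

Choose a point of $X$ with $\mu_x\ne0$ and move it a small distance $t$ in the direction of $-\mu_x\nabla f(x)$. Call the new set $X'$. The maps $v_i$ change by at most $C't$ in $C^1$, while $\mu\cdot\sum v_i(0)$ becomes at most $-c't$, with $c',C'>0$ independent of $t$. So (1) holds strictly with $\delta=2C't$ and $\kappa=c'/(4C')$. Fix $t$ with $\delta\le\delta_0$.

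Now add the point $x^0=(-M,0,\dots,0)$, and put
$$\tilde v_i(\xi)=a_i\Big(\sigma((\theta_i+\xi)\cdot\hat x)-\sigma((\theta_i+\xi)\cdot\hat x^0)\Big)_{x\in X'} .$$
The subtracted terms tend to $0$ in $C^1(B)$ as $M\to\infty$. Thus (1) holds strictly for large $M$, and it continues to hold for all nearby $r$-tuples. By Lemma 4.1, the $N$ differences $g(x)-g(x^0)$ can be prescribed at will, with $g$ a combination of $k$ units. The weight $a_0$ then sets the value at $x^0$. ∎

### 5.2 From Seeds to Clasps

We build a clasp from $n$ units that produce the zeros and $q=k-n$ further units with very small output weights.

**Definition 5.3** A *seed* consists of units $\sigma_1,\dots,\sigma_n$ with $6\le n<k$, a function $f_0=\sum_{i\le n-3}a_i\sigma_i$ with nonzero coefficients, a function $E(x)=e^{bx_1}$, and a set $Y$ of $(m+2)(k-1)$ points, such that:

- **(S1)** every point of $Y$ is a regular zero of $f_0$;
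- **(S2)** the last four units depend only on $x_1$, and $0<b<b_n<b_{n-1}<b_{n-2}<b_{n-3}<b_i$ for all $i<n-3$;
- **(S3)** the list $\mathcal T$, the $E^j$ with $2\le j\le2q$, and the $x_iE^j$ with $1\le i\le m$ and $2\le j\le q$ together restrict to a basis of $\mathbb R^Y$;
- **(S4)** the list $\mathcal V$ and $E,E^2,\dots,E^{2q+1}$ are jointly linearly independent on $Y$. □

**Proposition 5.4** If a seed exists, so does a clasp.

*Proof.* We use a parameter $D\to\infty$. "Negligible" means $O(e^{-cD})$ for some $c>0$.

*Step 1: distant zeros.* Write the last four units as $\sigma(b_ix_1+c_i)$. Choose a nonzero sum $\Psi(t)=\sum_{i=n-3}^nA_ie^{b_it+c_i}$ that vanishes at $-1,0,1$. A nonzero sum of $j$ real exponentials has at most $j-1$ zeros, counted with multiplicity. Hence these zeros are simple and no $A_i$ vanishes. Normalize so that $A_{n-3}=a_{n-3}$, and put
$$a_i=A_ie^{-(b_{n-3}-b_i)D}\quad(n-3<i\le n),\qquad f_D=\sum_{i\le n}a_i\sigma_i .$$
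The signs of the $a_i$ do not depend on $D$. Since $f_D\to f_0$, it has a set $Y_D$ of regular zeros converging to $Y$.

Let $e_1,\dots,e_m$ be the standard basis, and set $p_0=0$, $p_j=e_j$ for $1\le j\le m$, and $p_{m+1}=-\sum e_j$. By (S2), the function $x\mapsto e^{b_{n-3}D}f_D(x-De_1)$ differs negligibly from $\Psi(x_1)$, in $C^1$ on bounded sets. So $f_D$ has regular zeros $z_0,\dots,z_{m+1}$ negligibly close to the points $p_j-De_1$. Put
$$X=Y_D\cup\{z_0,\dots,z_{m+1}\},$$
a set of $N$ points. With $\omega_0=-(m+1)$ and all other $\omega_j=1$ we have, up to negligible errors,
$$\sum\omega_j=0,\qquad\sum\omega_jz_j=0,\qquad\sum\omega_jz_jz_j^T=S,\tag{5}$$
where $S=\sum p_jp_j^T$ is positive definite.

*Step 2: a functional on $Y$.* This step does not involve $D$. For a small $\tau>0$ let $u_l=\tau l$, and consider the units
$$\phi_l=\sigma(bx_1+\log u_l)=\frac{u_lE}{1+u_lE},\qquad 1\le l\le q .$$
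Let $\mathcal L$ be the list of their tangent functions. For $g\in\mathcal L$, let $\ell_g$ be the coefficient of $E$ when $g$ is expanded in powers of $E$. It is an affine function of $x$. Put $\ell_g=0$ for $g\in\mathcal T$, and extend linearly. We claim that for small $\tau$:

**(a)** the map $g\mapsto(g|_Y,\ell_g)$, defined on the $(N-1)$-dimensional space of formal combinations of $\mathcal T\cup\mathcal L$, is an isomorphism onto $\mathbb R^Y\times\{\text{affine functions}\}$;

**(b)** there is a $\lambda\in\mathbb R^Y$ that annihilates $\mathcal T$ and all $\phi_l,\phi_l'$, and satisfies
$$\lambda(\hat x\hat x^T\sigma_i'')=(\operatorname{sign}a_i)\,I\quad(i\le n),\qquad\lambda(\phi_l'')>0\quad(l\le q).$$

Put $F(u)=E/(1+uE)$. The pair $\phi_l,\phi_l'$ has the same span as $F(u_l),F'(u_l)$, and $\phi_l''\equiv u_l^3F''(u_l)$ modulo this span.

We change basis in $\mathcal L$. Replace the $\phi_l,\phi_l'$ by the successive divided differences of $F$ at the nodes $u_1,u_1,\dots,u_q,u_q$. As $\tau\to0$, these tend to $\pm E,\dots,\pm E^{2q}$. Replace the $x_i\phi_l'$ by the successive divided differences of $x_iE/(1+uE)^2$ at $u_1,\dots,u_q$. These tend to nonzero multiples of $x_iE,\dots,x_iE^q$. The differences of order zero have $\ell_g=1,x_1,\dots,x_m$, and all others have $\ell_g=0$. So (a) follows from (S3).

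By (S4), we can choose $\lambda$, convergent as $\tau\to0$, that takes the required values on $\mathcal V$, annihilates the $2q$ differences of $F$, and has $\lambda(E^{2q+1})=1$. Now adjoin a third copy of the node $u_l$. The resulting difference of order $2q$ tends to $E^{2q+1}$. Modulo the $F(u_j)$ and $F'(u_j)$, it equals
$$\frac{F''(u_l)}{2\prod_{j\ne l}(u_l-u_j)^2}.$$
Hence $\lambda(\phi_l'')>0$ for small $\tau$, proving (b). Fix such a $\tau$.

*Step 3: tilting the new units.* Put $\varepsilon=D^{-4}$ and
$$\zeta_l=-u_l^{-1}S^{-1}\lambda(x\phi_l'),\qquad\sigma_{n+l}(x)=\sigma(bx_1+\varepsilon\,\zeta_l\cdot x+\log u_l).$$
These units have positive slopes for large $D$. For $g\in\mathcal L$, let $g_D$ be the corresponding tangent function of $\sigma_{n+l}$. For $g\in\mathcal T$, let $g_D=g$.

At the points $z_j$, the quotient $g/E$ is negligible for all $g\in\mathcal V$, by (S2). Also, at these points the three functions $\sigma_{n+l}/E$, $\sigma'_{n+l}/E$ and $\sigma''_{n+l}/E$ all differ negligibly from
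$$u_le^{\varepsilon\zeta_l\cdot z_j}=u_l(1+\varepsilon\,\zeta_l\cdot z_j)+O(\varepsilon^2D^2).\tag{6}$$
Identify $\mathbb R^{Y_D}$ with $\mathbb R^Y$, and define
$$\tilde\mu(g)=\varepsilon\lambda(g|_{Y_D})+\sum_j\omega_j\,g(z_j)/E(z_j).$$
By (5), (6) and the choice of $\zeta_l$,
$$\tilde\mu(x\sigma_{n+l}')=\varepsilon\big(\lambda(x\phi_l')+u_lS\zeta_l+o(1)\big)+O(\varepsilon^2D^3)=o(\varepsilon).$$
For the remaining $g\in\mathcal T\cup\mathcal L$, both terms of $\tilde\mu(g_D)$ are $o(\varepsilon)$, by (b), (5) and (6).

We next remove these errors. Let $\Pi(g)$ be the affine function that agrees with $g/E$ at $z_1,\dots,z_{m+1}$. Its coefficients are combinations of those $m+1$ values with multipliers $O(D)$. For $g\in\mathcal T\cup\mathcal L$ we have $g_D/E=\ell_g+O(\varepsilon D^2)$ at the $z_j$, so $\Pi(g_D)\to\ell_g$ coefficientwise. Thus the map
$$g\mapsto\big(g_D|_{Y_D},\ \Pi(g_D)\big)$$
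converges to the isomorphism in (a).

It follows that the $N-1$ functions $g_D$ are independent on $X$. It also follows that we can annihilate all of them by adding to $\tilde\mu$ a combination, with coefficients $o(\varepsilon)$, of the evaluations on $Y_D$ and the coefficients of $\Pi$. The result is a nonzero functional
$$\mu(g)=\varepsilon\,(\lambda+o(1))(g|_{Y_D})+\sum_j\big(\omega_j+o(\varepsilon D)\big)\,g(z_j)/E(z_j).\tag{7}$$
The one omitted tangent function, $\sigma_1$, agrees on $X$ with a combination of $\sigma_2,\dots,\sigma_n$, because $f_D$ vanishes there. So (C2) holds.

*Step 4: the Hessians.* For $i\le n$, (7) gives
$$\mu(\hat x\hat x^T\sigma_i'')=\varepsilon\big((\operatorname{sign}a_i)I+o(1)\big).$$
For $i=n+l$, (5)–(7) give $\mu(xx^T\sigma_i'')=u_lS+O(\varepsilon D^3)$. To find the last column, subtract $\mu(\hat x\sigma_i')=0$. Since $\hat x(\sigma_i''-\sigma_i')/E$ is negligible at the $z_j$,
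$$\mu(\hat x\sigma_i'')=\varepsilon\big(\lambda(\hat x(\phi_l''-\phi_l'))+o(1)\big).$$
Therefore
$$\mu(\hat x\hat x^T\sigma_{n+l}'')=\begin{pmatrix}u_lS+o(1)&O(\varepsilon)\\ O(\varepsilon)&\varepsilon\,(\lambda(\phi_l'')+o(1))\end{pmatrix}.$$
By (b) and the Schur complement criterion, this matrix is positive definite for large $D$. Fix $D$ large enough for all of the above.

Finally let $f=f_D+t\sum_l\sigma_{n+l}$, with $t>0$ small. The points of $X$ move continuously to regular zeros of $f$. On the moved set, the functions $g_D$ remain independent and $\sigma_1$ remains in their span. So $\mu$ can be moved continuously to preserve (C2), and the $k$ matrices keep their signs. The new output weights are positive, so (C3) holds for all $k$ units. ∎

### 5.3 Seeds for Several Inputs

Let $m\ge2$, $k\ge3m+20$ and $n=6$. Choose $b_1>\dots>b_6>b>0$, linearly independent over $\mathbb Q$. Put
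$$\sigma_1=\sigma(b_1x_1+x_2),\qquad\sigma_i=\sigma(b_ix_1)\quad(i\ge2),\qquad f_0=-2\sigma_1+\sigma_2+\sigma_3 .$$
Then (S2) holds. All zeros of $f_0$ are regular, and they form the connected analytic hypersurface $Z=\{x_2=g(x_1)\}$, where
$$g(t)+b_1t=\sigma^{-1}\big(\tfrac12\sigma(b_2t)+\tfrac12\sigma(b_3t)\big).$$
The right side has derivative $(b_2+b_3)/2$ at $0$, while its ratio to $t$ tends to $b_3$ at $-\infty$. Hence $g$ is not affine.

The seven functions $b_1t+g(t),\ b_2t,\dots,b_6t,\ bt$ are therefore independent over $\mathbb Q$ modulo constants. By Fact 4.2, the functions $x_1,x_2,\sigma_1,\dots,\sigma_6,E$ on $Z$ generate a field of transcendence degree at least $8$. As $2\sigma_1=\sigma_2+\sigma_3$ there, and $x_3,\dots,x_m$ vary freely, the functions $x_1,\dots,x_m,\sigma_2,\dots,\sigma_6,E$ are algebraically independent on $Z$. By Lemma 4.3, each of the lists in (S3) and (S4) is linearly independent on $Z$.

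A linearly independent list of $p$ analytic functions on $Z$ stays independent on a dense open set of $s$-tuples, for any $s\ge p$. We take $s=(m+2)(q+5)$, the required size of $Y$. The list in (S3) has exactly $s$ members. The list in (S4) has $3(m+2)(m+3)+2q$ members, which is at most $s$ precisely when
$$mq\ge(m+2)(3m+4).$$
This holds because $q\ge3m+14$ and $m\ge2$. A generic $Y\subset Z$ thus gives a seed. ∎

### 5.4 Seeds for One Input

Now the zero set is discrete, so we must vary the function rather than the points. Let $k$ be large, $d=\lfloor k/15\rfloor$ and $n=2d+5$. Then $q\ge6n+3$.

Take $H$ from Lemma 4.5. Let $I$ be the interval spanned by a maximal alternating sequence of its test points. Perturb the slopes of $H$ to be independent over $\mathbb Q$, keeping the signs at those points. Number its units $3,\dots,n-3$ by decreasing slope. Add five more units so that
$$b_2>b_1>b_3>\dots>b_n>0$$
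and all $n$ slopes are independent over $\mathbb Q$. Make the bias of $\sigma_2$ so negative that $b_2(1-\sigma_2)>b_1$ on $I$. Then $\psi=\sigma_2/\sigma_1$ has $\psi'>0$ on $I$.

*Distinct critical values.* Consider $h=H/\sigma_1+\eta\psi$. Its critical points solve $-(H/\sigma_1)'/\psi'=\eta$. Let $\eta$ range over an interval of small positive numbers that avoids the critical and endpoint values of the left side on $I$. The solutions are then finitely many distinct analytic functions $c_l(\eta)$. The derivative of the $l$th critical value with respect to $\eta$ is $\psi(c_l(\eta))$, so the difference of any two critical values is strictly monotone in $\eta$. Fix an $\eta$ for which all these values are distinct.

*Independent zeros.* Put
$$f^t=H+\eta\sigma_2-t\sigma_1=\sigma_1\cdot(h-t).$$
Let $t$ range over an open interval $J$ of small positive numbers containing no critical value of $h|_I$. Then $f^t$ has $\Omega(d\alpha(d))$ zeros in $I$, all simple and analytic in $t$. Discard the last zero and all those at which $h'<0$. For large $k$, at least $6k$ zeros $y_1(t)<y_2(t)<\cdots$ remain.

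These functions are linearly independent over $\mathbb R$ modulo constants. Indeed, let $M_j$ be the value of $h$ at its first critical point to the right of $y_j$. That point precedes the next zero, so the $M_j$ are distinct. The function $y_j$ continues analytically as $t$ increases up to $M_j$, where its derivative tends to infinity. In a nontrivial relation, the term with the least $M_j$ would be the only one with unbounded derivative there, which is impossible. It follows that the functions $b_iy_j(t)$ are independent over $\mathbb Q$ modulo constants.

*Claim.* For all but countably many $t\in J$, the list $\mathcal V$ is independent on every set of $6n$ of the points $y_j(t)$.

Otherwise, for some choice of $6n$ indices, all maximal minors of the evaluation matrix vanish identically in $t$. Some nontrivial combination of the $6n-1$ members of $\mathcal V$, with coefficients that are quotients of analytic functions on $J$, then vanishes at all the chosen $y_j$. Let $\mathbb K$ be generated over $\mathbb R$ by $t$ and these coefficients. Its transcendence degree is at most $6n$.

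For each chosen $j$, the equation $f^t(y_j)=0$ expresses $\sigma_1(y_j)$ over $\mathbb K$ in terms of the other $\sigma_i(y_j)$. By Lemma 4.3, the $n$ functions $y_j,\sigma_2(y_j),\dots,\sigma_n(y_j)$ satisfy a nonzero polynomial over $\mathbb K$. So the chosen $y_j$ and the $e^{b_iy_j}$ lie in a field of transcendence degree at most
$$6n+6n(n-1)=6n^2 .$$
Fact 4.2, applied to the $6n^2$ functions $b_iy_j$, gives at least $6n^2+1$. This proves the claim.

*Choice of $Y$ and $b$.* Fix a $t$ as in the claim and let $f_0=f^t$. Among $y_1,\dots,y_{6n}$ choose a set $Y_1$ of $3n-1$ points on which $\mathcal T$ is a basis. Let $Y_2$ consist of the next $3q-2$ points $y_j$, and put $Y=Y_1\cup Y_2$. Then $|Y|=3(k-1)$ and (S1) holds.

The determinant in (S3) is an exponential sum in $b$. Expand it by Laplace's rule, grouping the functions by their power of $E$, with power $0$ for $\mathcal T$. By the rearrangement inequality, the largest exponent arises only when larger powers go to larger points. Up to sign, its coefficient is the determinant of $\mathcal T$ on $Y_1$ times $q-1$ differences of distinct points. Hence the determinant vanishes for only finitely many $b$.

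For (S4), choose among the first $6n$ points of $Y_2$ a subset on which $\mathcal V$ is a basis. Since $q\ge6n+3$, at least $2q+1$ points of $Y_2$ lie further to the right. The same expansion shows that the resulting minor vanishes for only finitely many $b$.

Any $b\in(0,b_n)$ outside these two finite sets gives a seed. This completes the proof of Theorem 1. ∎

### 5.5 The Identification Result

The differences of two functions of $\mathcal A_{m,k}$ are exactly the functions of $\mathcal A_{m,2k}$, an architecture with $2r-1$ weights. Apply Theorem 1 to it, with the labeling $(0,\dots,0,1)$. We obtain a nonempty open set of $(2r-2)$-tuples on each of which some nonzero difference vanishes. These tuples and their subtuples are not universal identification sets. So no $s\le2r-2$ works.

Conversely, a nonzero difference that has a zero is nonconstant. After rescaling and renumbering, it has $a_1=1$. The functions of $\mathcal A_{m,2k}$ with $a_1=1$ form an analytic architecture with $2r-2$ weights. It contains the zero function, since $\sigma_1$ may be constant. By Theorem 4 of [7], almost every set of $2r-1$ inputs distinguishes the zero function from all its other functions. This proves Theorem 2. ∎

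## 6 Narrow Networks

Some assumption on the width is needed in Theorem 1. After clearing denominators, a function of $\mathcal A_{1,2}$ becomes a sum of at most four exponentials, so it changes sign at most three times. Hence $\mathrm{ID}(\mathcal A_{1,2})\le4$, although $r=7$. For one input, however, the loss is always small.

**Proposition 6.1** For every $k\ge2$, $\mathrm{ID}(\mathcal A_{1,k})\ge3k-3$.

*Proof.* For $0<\vartheta<1$, let $\mathbf 1_{p,\vartheta}$ equal $0$ to the left of $p$, $\vartheta$ at $p$, and $1$ to the right. Since $\sigma(t)=e^t\sigma(-t)$, the function
$$a\,e^{\beta x}\sigma\big((M-\beta)(x-p)+\sigma^{-1}(\vartheta)\big)$$
is $e^{Mx}$ times a multiple of a unit. As $M\to\infty$ it tends, at each $x$, to $ae^{\beta x}\mathbf 1_{p,\vartheta}(x)$, locally in $C^1$ with respect to $(a,\beta,\vartheta)$. So, on a finite set with rightmost point $x_*$, the family
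$$G=1-\sum_{i=2}^ka_ie^{\beta_ix}\mathbf 1_{p_i,\vartheta_i}+a_0\mathbf 1_{\{x_*\}}$$
is such a limit of $e^{Mx}$ times functions of $\mathcal A_{1,k}$. The term $1$ comes from a unit with $p$ to the left of the set, and the last term comes from the constant $a_0e^{-Mx_*}$.

Take $a_2=1$, $\beta_2=-1$, $p_2=-1$ and $\vartheta_2=1/e$. Start with the sample points $-1$ and $0$, and put $F_2=1-e^{-x}$.

Suppose that $F_{i-1}$ has a simple zero at the last point chosen. Then $\log|F_{i-1}|$ is strictly concave on an interval just to its right. Choose three new points $p_i<y_i<y_i'$ there, and let $a_ie^{\beta_ix}$ agree with $F_{i-1}$ at $y_i$ and $y_i'$. By concavity,
$$\vartheta_i=\frac{F_{i-1}(p_i)}{a_ie^{\beta_ip_i}}\in(0,1),$$
and $F_i=F_{i-1}-a_ie^{\beta_ix}$ has a simple zero at $y_i'$. Continue up to $i=k$, then add a point $x_*>y_k'$ (or $x_*>0$ if $k=2$) and put $a_0=-F_k(x_*)$.

Now $G$ vanishes at all $3k-3$ points. Its Jacobian with respect to $(a_2,\vartheta_2)$, the $(a_i,\beta_i,\vartheta_i)$ for $i\ge3$, and $a_0$ is block triangular with invertible blocks. For large $M$, the labelings realized by $\mathcal A_{1,k}$ therefore include a neighborhood of $0$. ∎

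Thus $3k-3\le\mathrm{ID}(\mathcal A_{1,k})\le3k+1$ for all $k\ge2$, with equality on the right for $k\ge k_0$. We do not know the least $k$ for which equality holds.
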